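# One qubit of memory can give an exponential quantum advantage in predicting experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much quantum memory a machine learning model needs to gain a large advantage in predicting experiments. The cost is the number of runs of an unknown process from a known family, with $n$ input qubits and $m$ output qubits. We construct a family with classical inputs for which a learner storing one qubit learns the target function exactly in $O(n)$ runs. Every adaptive learner without quantum memory needs $2^{\Omega(n)}$ runs to reach worst-case error below $1/2$. Any fixed noisy memory that is not entanglement breaking can replace the qubit, if the family is tailored to the noise. A variant attains the largest average-case advantage allowed by the bound of Huang, Kueng and Preskill, once $m$ and the number of runs exceed a logarithmic threshold. Conversely, a learner with $k$ memory qubits and $N$ runs can be replaced by one that only prepares input states and measures outputs. The replacement has at most three times the error, in any metric, and uses $2^{O(\mu)}\cdot O(mN^4)$ runs, where $\mu$ is the *median* of $n$, $m$ and $k$. For $k\ge1$ the exponent is optimal up to a constant factor. We disregard computation time, and our families are designed for the purpose and have no short description.

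## I. INTRODUCTION

A learner that keeps quantum data between experiments can need far fewer experiments than one that keeps only measurement outcomes [1–4]. Huang, Kueng and Preskill [1] studied this advantage for predicting functions

$$f_{\mathcal E}(x)=\operatorname{tr}\big(O\,\mathcal E(|x\rangle\langle x|)\big),\tag{1}$$

where $O$ is a known observable and $\mathcal E$ is an unknown completely positive and trace preserving (CPTP) map from $n$ to $m$ qubits. They compared the numbers $N_{\rm Q}$ and $N_{\rm C}$ of experiments used by quantum and classical machine learning (ML). For average squared error of order $\epsilon$, they proved $N_{\rm C}=O(mN_{\rm Q}/\epsilon)$. For worst-case error, they found an exponential separation in predicting the Pauli observables of a state.

That separation uses a large memory, and the task remains exponentially hard unless the memory holds nearly a whole copy of the state [3, 5]. This suggests that a large advantage always requires a large memory. We show that it does not. Both the exponential worst-case advantage and the full average-case advantage can be obtained with **one qubit**, kept from one experiment to the next and used in a two-qubit Bell measurement. The qubit may be as noisy as we like, provided that the noise does not break entanglement.

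We also determine what an exponential advantage does require. There are three sizes in the problem: the input $n$, the output $m$, and the memory $k\ge1$. Up to factors polynomial in $m$ and $N_{\rm Q}$, the largest advantage over all learning tasks is

$$2^{\Theta(\operatorname{median}(n,m,k))}.$$

Any two large sizes allow an exponential advantage, and one alone does not. The example of [1] has a large output and a large memory. Ours has a large input and a large output, both classical except for a single output qubit.

## II. MACHINE LEARNING SETTINGS

The map $\mathcal E$ belongs to a known family $\mathcal F$. Its input $A$ has $n\ge0$ qubits and its output $B$ has $m\ge1$ qubits. All learners have unlimited classical memory and computation time. Measurements have finitely many outcomes.

*a. Classical ML.* In each experiment, the learner uses its classical record to choose an input state and a POVM on the output. It then appends the outcome to the record. If $\mathcal E$ reads its input in the computational basis, this is the classical setting of [1].

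*b. Quantum ML with bounded memory.* Between experiments, the learner also holds a register $Q$ of dimension $D$. It has $k$ qubits of memory if $D=2^k$. An experiment has three stages, with the learner's operations chosen from its record.

1. The learner applies a channel from $Q$ to $AW$, where $W$ is a workspace of any size.
2. The process $\mathcal E$ maps $A$ to $B$.
3. The learner applies an instrument from $BW$ to $Q$ and records the outcome.

The hypothesis $h$ is a function of the final record. A learner *without quantum memory* has $D=1$. This includes classical ML, and also allows entangled inputs within an experiment. All our lower bounds allow an arbitrary workspace. The quantum learners that we construct stay within their memory bound even when the workspace is counted.

*c. Noisy memory.* A learner has memory $\mathcal N$ if the CPTP map $\mathcal N$ acts on $Q$ between consecutive experiments. The *Schmidt number* of $\mathcal N$ is that of its Choi state [12]. Equivalently, it is the least $D$ such that $\mathcal N$ has Kraus operators of rank at most $D$. Schmidt number one means that $\mathcal N$ is entanglement breaking.

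*d. Tasks.* A task assigns to each $\mathcal E\in\mathcal F$ a target $f_{\mathcal E}$ in a pseudometric space. A learner achieves error $\Delta$ with probability $p$ if $\Pr[\operatorname{dist}(h,f_{\mathcal E})\le\Delta]\ge p$ for every $\mathcal E\in\mathcal F$. This covers testing, estimation and tomography. In a *prediction problem*,

$$f_{\mathcal E}(x)=\operatorname{tr}(O_x\,\mathcal E(\rho_x))$$

for a known finite list of states $\rho_x$ and observables with $\|O_x\|\le1$. Equation (1) is a special case. The worst-case error is $\max_x|h(x)-f_{\mathcal E}(x)|$.

## III. LIMITS ON QUANTUM ADVANTAGE

We first show that no one of the three sizes can produce an exponential advantage alone.

**Theorem 1.** *Fix any family and task. Suppose that a learner with $k$ qubits of memory achieves error $\Delta$ with probability $9/10$ using $N_{\rm Q}$ experiments. Then a classical ML model achieves error $3\Delta$ with probability $2/3$ using*

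$$N_{\rm C}=O\Big(\min\big\{2^{5n+3m}N_{\rm Q}^2,\ \ 2^{14m+5k}N_{\rm Q}^3,\ \ 2^{4n+k}(n+m)N_{\rm Q}^4\big\}\Big)\tag{2}$$

*experiments.*

*Proof sketch.* The first bound is process tomography.

For the second, the classical learner tracks the density matrix of the memory. Each Kraus operator of the quantum learner depends on $\mathcal E$ only through an input subspace of dimension at most $2^{m+k}$. We propose a Kraus operator at random, perform tomography on its subspace, and accept or reject the proposal. The input size never enters.

For the third, tomography is too expensive. We place a prior on $\mathcal F$ and consider a quantum state from which $\mathcal E$ can be simulated. The classical learner performs the experiments that are most informative about this state. Its entropy is bounded, so eventually no experiment is very informative. At that point, an experiment that also retains $k$ qubits is not very informative either. The quantum learner can then be run, in simulation, on the posterior mean of $\mathcal E$. A minimax argument removes the prior. Appendix B gives the details. ∎

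## IV. WORST-CASE PREDICTION ERROR

Theorem 1 leaves room for an exponential advantage with a tiny memory if the input and the output are both long. We now construct one.

Suppose that each run emits a qubit in a uniformly random one of the six Pauli eigenstates. A learner that stores one qubit can test whether two consecutive qubits form a singlet. When the test succeeds, the two states are certainly different. If the qubits are instead measured separately, with effects whose Bloch vectors are $u$ and $v$, the posterior probability that the states are equal is

$$\frac{6+2\,u\cdot v}{36}\ \ge\ \frac19.\tag{3}$$

This holds for every outcome, so discarding unfavorable outcomes does not help.

To amplify this gap, we let the process reveal a secret to any learner that assembles a long chain of pairs with few equal ones. The target function is determined by the secret. The process cannot remember the chain, because its runs are independent. It therefore returns a classical *tag* with each qubit, which encrypts the current state of the chain. The learner extends the chain by supplying a tag as its next input.

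A learner may reuse old tags, and so grow a whole tree of chains. The quantum learner uses this freedom to discard pairs that fail the singlet test. We prove that it does not help a learner with too little memory. Conditioned on that learner's entire record, each chain in the tree succeeds with exponentially small probability. Replacing Eq. (3) by a Schmidt number witness gives the general statement.

**Theorem 2.** *Let $\mathcal N$ be a CPTP map on a $d$-dimensional system with Schmidt number greater than $D\ge1$. There is a constant $c=c(\mathcal N,D)$ such that for every integer $t\ge1$ there is a prediction problem of the form (1), with $n,m\le ct$, having the following properties.*

1. *The input is classical. The output is classical except for one $d$-dimensional system.*
2. *A learner with memory $\mathcal N$ and no workspace outputs $f_{\mathcal E}$ exactly, with probability $9/10$, using at most $ct$ experiments.*
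3. *Any learner with a noiseless memory of dimension $D$ needs more than $2^t$ experiments to achieve worst-case error below $1/2$ with probability $2/3$.*

The proof is in Appendix C. The identity map on a qubit, with $D=1$, gives the one-qubit separation. The identity on $k+1$ qubits separates $k+1$ from $k$ qubits for each fixed $k$.

The condition on $\mathcal N$ is necessary. If $\mathcal N$ has Kraus operators of rank at most $D$, a learner can record which one occurred and store its range in dimension $D$. Hence **a fixed noisy memory gives an exponential advantage on some task if and only if it is not entanglement breaking**. Examples include a qubit that depolarizes with any probability below $2/3$, and memories that preserve only bound entanglement [19].

Together with the known Pauli separation and a variant of it, Theorems 1 and 2 cover all values of the three sizes.

**Theorem 3.** *Let $m,k\ge1$ and $\mu=\operatorname{median}(n,m,k)$.*

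1. *In Theorem 1, one can always take $N_{\rm C}=O(2^{19\mu}\,mN_{\rm Q}^4)$.*
2. *If $\mu$ exceeds an absolute constant, there is a prediction problem with $n$ input and $m$ output qubits that a learner with $k$ qubits of memory solves exactly, with probability $9/10$, in $O(\mu)$ experiments. Any learner without quantum memory needs $2^{\Omega(\mu)}$ experiments to achieve worst-case error below $1/2$ on it with probability $2/3$.*

The proof is in Appendix D, and Table 1 summarizes the cases.

| Large sizes | Largest advantage | Reason |
|---|---|---|
| memory only | polynomial | first bound in (2) |
| input only | polynomial | second bound in (2) |
| output only | polynomial | third bound in (2) |
| output and memory | exponential | Pauli states [1, 3] |
| input and memory | exponential | Pauli measurements |
| input and output | exponential, with $k=1$ | Theorem 2 |

*Table 1.* Large sizes are $\Theta(t)$, the others are $O(\log t)$, and $N_{\rm Q}$ is polynomial in $t$.

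## V. AVERAGE-CASE PREDICTION ERROR

The factor $m$ in $N_{\rm C}=O(mN_{\rm Q}/\epsilon)$ bounds the information gained from one run. One might hope to improve it when the quantum learner has little memory and the classical learner may use any POVM. Ref. [1] already gives an example saturating its bound. The next result, proved in Appendix C, shows that classical inputs and one stored qubit are enough to do so.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1/256$, and let $m,N$ be positive integers with $\min(m,N)\ge C\log(mN/\epsilon)$. There is a problem of the form (1), with classical inputs and $m$ output qubits, and an input distribution $\mathcal D$, such that:*

1. *A learner with one qubit of memory and no workspace outputs $f_{\mathcal E}$ exactly, with probability $9/10$, using at most $N$ experiments.*
2. *Any learner without quantum memory needs $\Omega(mN/\epsilon)$ experiments to achieve $\mathbb E_{x\sim\mathcal D}|h(x)-f_{\mathcal E}(x)|^2\le\epsilon$ with probability $2/3$.*

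## VI. CONCLUSION AND OUTLOOK

When experiments have long classical inputs and outputs, the size of the quantum memory does not limit the advantage to a polynomial. One qubit can give both of the advantages identified in [1]. The size that controls the largest advantage is the median of the input, output and memory sizes. We have not determined the constant in the exponent or the best polynomial factors.

Our processes contain a random permutation and are not models of natural systems. For the qubit example, one can substitute a strong pseudorandom permutation secure against quantum computers, assuming one exists. The process then has polynomial-size circuits. No polynomial-time learner without quantum memory succeeds on it, since such a learner would distinguish the permutation from a random one. It would be interesting to find physical dynamics that amplify the benefit of one stored qubit in a similar way.

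## Appendix A: Related works

*Small memories.* The exponential separations in [1–5] store a number of qubits that grows with the problem. Chen and Gong [6] estimate Pauli channels with logarithmically many ancillas and polynomially many measurements. Their protocol keeps the system register through exponentially many channel uses, and they ask whether sublinear memory gives exponential savings on other tasks. Kannan et al. [7] obtain exponential advantages by coupling one qubit to an oscillator that senses classical signals. These include a memory advantage over sensors with the same photon number. Our setting differs in that it counts independent runs of one CPTP map and places no restriction on the competitor within a run.

*Noisy memories.* Ref. [8] shows that a lossy memory of linear size retains an exponential advantage in a Pauli channel task. It asks whether every memory that does not break entanglement gives an exponential advantage. Theorem 2 gives a positive answer when the task may depend on the memory, though it does not settle the question for their task. It also shows that the limitation on bound entanglement found in [9] does not extend to all tasks.

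*Techniques.* Our test on a single pair is a semiquantum test of a memory, due to Rosset, Buscemi and Liang [11] and based on [10]. We use it with a Schmidt number witness [12]. Returning an encrypted state to the user is a standard way to make a cryptographic device stateless, and our tags follow [13]. The step that turns these ingredients into a learning separation is Lemma 4, which handles rewinding, interleaving and postselection.

In Appendix B, the tomography bound is standard. The entropy argument is the conditioning method of Brandão and Harrow [14]; see [15] for de Finetti theorems in learning. We combine it with an operator-valued form of the classical shadow variance calculation [16] and with port-based teleportation [17, 18]. The Pauli arguments in Appendix D follow [1, 3].

## Appendix B: Proof of Theorem 1

Write $N=N_{\rm Q}$, $d_A=2^n$, $d_B=2^m$ and $D=2^k$. Entropies are in nats. The *uniform POVM* in dimension $d$ is $\{d\,|\psi\rangle\langle\psi|\,\mathrm d\psi\}$, with $\mathrm d\psi$ the Haar measure. We use only its first three moments, so it can be replaced by a finitely supported measure. Measuring it and preparing the outcome gives the channel

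$$\Psi(X)=\frac{X+\operatorname{tr}(X)I}{d+1}.\tag{4}$$

### 1. Small input and output

**Lemma 1.** *For a channel $\mathcal E$ from dimension $a$ to dimension $b$, and $0<\beta\le1$, a classical learner can output a channel $\hat{\mathcal E}$ with $\mathbb E\|\hat{\mathcal E}-\mathcal E\|_\diamond\le\beta$ using $O(a^5b^3/\beta^2)$ experiments.*

*Proof.* Choose a random $\psi$, input its complex conjugate, and measure the output with the uniform POVM, obtaining $\phi$. By (4),

$$\big((a+1)|\psi\rangle\langle\psi|-I\big)\otimes\big((b+1)|\phi\rangle\langle\phi|-I\big)$$

is an unbiased estimate of the normalized Choi state. Its Frobenius norm is at most $2ab$. The average of $T$ estimates therefore has expected trace norm error at most $2(ab)^{3/2}/\sqrt T$. Passing to the diamond norm costs a factor $a$, and taking the nearest channel costs a factor 2. ∎

Take $\beta=1/(5N)$ and compute a sample of the quantum learner's output on $\hat{\mathcal E}$. Its distribution is within total variation distance $1/10$ of the true one. This proves the first bound in (2).

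### 2. Small output and memory

The simulator holds a record and a classical description of a state of $Q$. Consider the next experiment. After enlarging $W$, its input is a known unit vector $|\chi\rangle_{AW}$. Refine its instrument into Kraus operators

$$K_y=\sum_{q,j}|q\rangle_Q\langle j|_B\otimes\langle w_{yqj}|_W,\qquad \sum_yK_y^\dagger K_y=I,$$

where $y$ determines the recorded outcome. Define

$$|a_{yqj}\rangle=(I\otimes\langle w_{yqj}|)|\chi\rangle,\qquad |v_y\rangle=\sum_{q,j}|a_{yqj}\rangle_A|j\rangle_{B'}|q\rangle_Q,\qquad |\Omega\rangle=\sum_j|j\rangle_B|j\rangle_{B'}.$$

The unnormalized memory state for outcome $y$ is

$$\tau_y(\mathcal E)=\langle\Omega|(\mathcal E\otimes\mathrm{id})(|v_y\rangle\langle v_y|)|\Omega\rangle.$$

It depends only on the restriction of $\mathcal E$ to the known subspace $S_y=\operatorname{span}_{q,j}|a_{yqj}\rangle$, which has dimension at most $Dd_B$.

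Tracing the completeness relation over $B$ gives $\sum_y\|v_y\|^2=d_B$. Hence $p_y=\|v_y\|^2/d_B$ is a known probability distribution. For every linear map $\Theta$ from operators on $S_y$ to operators on $B$,

$$\|\tau_y(\Theta)\|_1\le d_B^2\,p_y\,\|\Theta\|_\diamond.\tag{5}$$

The simulator repeats the following trial until it accepts.

1. Draw $y$ from $p$.
2. Apply Lemma 1 on $S_y$ with $\beta=1/(20d_B^2N)$, obtaining $\hat{\mathcal E}$.
3. Accept with probability $\operatorname{tr}\tau_y(\hat{\mathcal E})/(d_B^2p_y)$, which is at most one by (5). On acceptance, update the record and take the normalized $\tau_y(\hat{\mathcal E})$ as the new memory state.

Let $X=\bigoplus_y\tau_y(\mathcal E)$ be the correct state after the experiment. A trial produces the subnormalized state $\hat X/d_B^2$, where $\hat X=\bigoplus_y\mathbb E\,\tau_y(\hat{\mathcal E})$. By (5), $\|\hat X-X\|_1\le d_B^2\beta=1/(20N)$. So a trial accepts with probability at least $1/(2d_B^2)$, and the accepted state is within $1/(10N)$ of $X$ in trace norm.

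This holds for every starting record and memory state. Since channels contract the trace norm, the errors add, and the final record has total variation error at most $1/20$. The expected total number of trials is at most $2d_B^2N$. Stopping after $40d_B^2N$ trials adds failure probability at most $1/20$. The simulator thus achieves error $\Delta$ with probability $0.8$, at cost

$$O\big(d_B^2N\cdot(Dd_B)^5d_B^3/\beta^2\big)=O(D^5d_B^{14}N^3).$$

This is the second bound.

### 3. Small input and memory

**Lemma 2.** *Let $\omega_{BR}$ be a state such that $I(Y:R)\le\eta$ for the outcome $Y$ of every POVM on $B$. Let $\Lambda$ be an instrument on $B$ whose output is a classical outcome and a register $Q$ of dimension $D$. Then*

$$\|(\Lambda\otimes\mathrm{id})(\omega_{BR}-\omega_B\otimes\omega_R)\|_1\le11\sqrt{D\eta}.$$

*Proof.* We may assume $0<D\eta\le1$. The norm equals the difference between the expectations, in the two states, of a Hermitian operator $\bigoplus_yF_y$ with $\|F_y\|\le1$. Write

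$$F_y=I_Q\otimes C_y+G_y,\qquad C_y=\operatorname{tr}_Q(F_y)/D.$$

Then $\|C_y\|\le1$, $\|G_y\|\le2$ and $\operatorname{tr}_QG_y=0$.

After $\Lambda$, measure $Q$ with the uniform POVM. Then measure the observable $C_y+(D+1)\langle\psi|G_y|\psi\rangle$ on $R$, and call the result $X$. By (4), $X$ has the same mean as $\bigoplus_yF_y$. Also $|X|\le5D$.

Let $\mathbb E$ and $\mathbb E_0$ refer to $\omega_{BR}$ and $\omega_B\otimes\omega_R$. The pair $(y,\psi)$ is the outcome of a POVM on $B$. By data processing, the relative entropy between the two laws of $X$ is at most $\eta$.

In the product case, conditioned on $y$, the register $Q$ is in a state $\tau$ uncorrelated with $R$. The third Haar moment and $\operatorname{tr}_QG_y=0$ give

$$D\!\int\!\langle\psi|\tau|\psi\rangle\langle\psi|G_y|\psi\rangle^2\,\mathrm d\psi=\frac{\operatorname{tr}_Q(G_y^2+\tau G_y^2+G_y\tau G_y)}{(D+1)(D+2)}\preceq\frac{(8D+4)\,I}{(D+1)(D+2)}.$$

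Hence $\mathbb E_0X^2\le2+2(8D+4)\le26D$.

Put $\theta=\sqrt{\eta/(26D)}$, so that $|\theta X|\le1$. The variational formula for relative entropy, with $e^z\le1+z+z^2$ for $|z|\le1$, gives

$$\theta\,\mathbb EX\le\eta+\ln\mathbb E_0e^{\theta X}\le2\eta+\theta\,\mathbb E_0X.$$

Therefore $\mathbb EX-\mathbb E_0X\le2\sqrt{26D\eta}$. ∎

We use port-based teleportation in the following form [18, Lemma 1 and Eqs. (13), (14)]. For every $M\ge2$ there is a channel $\mathcal T$, independent of $\mathcal E$, such that

$$\|\mathcal T(\,\cdot\otimes J_{\mathcal E}^{\otimes M})-\mathcal E\|_\diamond\le\delta:=2d_A^2/M,$$

where $J_{\mathcal E}$ is the normalized Choi state. For $d_A=1$ this is trivial. Set $M=800d_A^2N$, so that $4N\delta=1/100$. The *program* $\Pi_{\mathcal E}=J_{\mathcal E}^{\otimes2NM}$ suffices to simulate $2N$ experiments. Its register $R$ satisfies $\ln\dim R\le2NM(n+m)$. The program appears only in the analysis.

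**The learner for a given prior.** Let $\nu$ be a finitely supported distribution on $\mathcal F$. Define $\eta(\nu)$ as the supremum of $I(Y:R)$ over input states $\xi$ and POVMs on $B$, evaluated in the state

$$\omega_{BR}=\mathbb E_{\mathcal E\sim\nu}\big[\mathcal E(\xi)\otimes\Pi_{\mathcal E}\big].\tag{6}$$

Starting from a prior $\nu_0$, the classical learner repeatedly performs an experiment attaining at least $\eta(\nu_j)/2$, and updates $\nu_j$ to the posterior $\nu_{j+1}$. The mutual information of an experiment equals the expected decrease in the entropy of $\mathbb E_{\nu_j}\Pi_{\mathcal E}$. So for any $T$ there is a fixed $j<T$ with

$$\mathbb E\,\eta(\nu_j)\le4NM(n+m)/T.\tag{7}$$

The learner stops at this $j$, with posterior $\nu$. It computes $\bar{\mathcal E}=\mathbb E_\nu\mathcal E$ and outputs a sample $h_{\rm C}$ of the quantum learner's hypothesis on $\bar{\mathcal E}$.

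**Comparison with the quantum learner.** Fix $\nu$ and draw $\mathcal E\sim\nu$. Let $h,h'$ come from two independent executions of the quantum learner on $\mathcal E$. We claim that

$$\|\operatorname{law}(h,h')-\operatorname{law}(h_{\rm C},h')\|_1\le4N\delta+33d_AN\sqrt{D\eta(\nu)}.\tag{8}$$

In hybrid $i$, for $0\le i\le N$, the first $i$ experiments of the first execution use $\bar{\mathcal E}$. All other experiments are simulated from $\Pi_{\mathcal E}$. Hybrid 0 is within $2N\delta$ of $(h,h')$, and hybrid $N$ is within $N\delta$ of $(h_{\rm C},h')$.

To compare hybrids $i-1$ and $i$, first replace the simulated $i$th experiment by a true use of $\mathcal E$, at cost $\delta$. The record and memory before this experiment are independent of $\mathcal E$. Condition on the record, and let $\chi_{AW}$ be the state prepared by the learner. By (4),

$$\chi=(d_A+1)(\Psi\otimes\mathrm{id})(\chi)-d_A\,\frac{I}{d_A}\otimes\chi_W.$$

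Both states on the right are separable. So at the cost of a factor $2d_A+1\le3d_A$, it suffices to treat a product $\chi=\xi\otimes\zeta$.

For such a product, using $\mathcal E$ puts $BR$ in the state (6), whereas using $\bar{\mathcal E}$ puts it in $\omega_B\otimes\omega_R$. The rest of the experiment, including the ancilla $\zeta$, is an instrument as in Lemma 2. Everything afterward is a fixed channel on the instrument's output and $R$. Consecutive hybrids therefore differ by at most $\delta+33d_A\sqrt{D\eta(\nu)}$. This proves (8).

Now average over the posterior. By (7) and Jensen's inequality, some

$$T=O\big(d_A^4D(n+m)N^4\big),$$

independent of the prior, makes the average of the right side of (8) at most $1/50$. Since $\operatorname{dist}(h,h')\le2\Delta$ with probability at least $0.81$, we obtain

$$\Pr[\operatorname{dist}(h_{\rm C},h')\le2\Delta]\ge0.8\tag{9}$$

on average over the prior.

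**Removing the prior.** Choose a finite subset $\mathcal F_0\subseteq\mathcal F$ that covers $\mathcal F$ to diamond distance $1/(100(T+N))$. Each classical learner with at most $T$ experiments defines a vector of the probabilities in (9), indexed by $\mathcal F_0$. These vectors form a bounded convex set. By the minimax theorem, one learner achieves at least $0.79$ in every coordinate.

The event in (9) involves at most $T+N$ uses of the process. That learner therefore achieves at least $0.78$ on every $\mathcal E\in\mathcal F$. Finally, $\operatorname{dist}(h',f_{\mathcal E})\le\Delta$ with probability at least $0.9$. Hence $\operatorname{dist}(h_{\rm C},f_{\mathcal E})\le3\Delta$ with probability at least $0.68$. This proves the third bound, and Theorem 1. ∎

## Appendix C: Proofs of Theorems 2 and 4

### 1. The test on one pair

Take a basis $G_1,\dots,G_{d^2-1}$ of the traceless Hermitian matrices with $\|G_i\|\le1$. Let $\alpha_1,\dots,\alpha_J$ be the states $(I\pm G_i)/d$. They span the Hermitian matrices and have average $I/d$. The *labels* $a,b\in[J]$ below are independent and uniform. Let $\Phi$ be the projector onto a maximally entangled vector.

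**Lemma 3.** *There are $w:[J]^2\to[-1,1]$ and $\gamma\in(0,1]$ with the following properties, where $H=\mathbb E_{a,b}[w(a,b)\,\alpha_a\otimes\alpha_b]$.*

1. *For every completely positive map $\Gamma$ from dimension $d$ to dimension $D$, we have $(\Gamma\otimes\mathrm{id})(H)\preceq0$.*
2. *Measuring $\{\Phi,I-\Phi\}$ on $\mathcal N(\alpha_a)\otimes\alpha_b$ gives $\Phi$ with probability $d^{-2}$. Conditioned on this outcome, $w(a,b)$ has mean $\gamma$.*

*Proof.* Taking adjoints preserves the ranks of Kraus operators. So $\sigma=(\mathcal N^\dagger\otimes\mathrm{id})(\Phi)$ lies outside the closed convex cone generated by pure states of Schmidt rank at most $D$. By separation, there is a Hermitian $H$ with $\operatorname{tr}(H\sigma)>0$ and $\langle v|H|v\rangle\le0$ for every $v$ of Schmidt rank at most $D$. Expand $H$ in the products $\alpha_a\otimes\alpha_b$, and rescale it so that $|w|\le1$.

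If $V$ is a Kraus operator of $\Gamma$, every vector $(V^\dagger\otimes I)|u\rangle$ has Schmidt rank at most $D$. This gives part 1. In part 2, the probability is $\operatorname{tr}[\Phi\,(\mathcal N(I/d)\otimes I/d)]=d^{-2}$, and the conditional mean is $\gamma=d^2\operatorname{tr}(H\sigma)>0$. ∎

For a noiseless qubit and $D=1$, Eq. (3) gives an explicit choice. Take the six Pauli eigenstates, the singlet, $w(a,b)=\frac19-\mathbf 1[a=b]$ and $\gamma=\frac19$.

### 2. The family

Set $r=\lceil16(t+6)/\gamma^2\rceil$ and $\ell=2t+8$. A *chain state* is a triple $(j,a,S)$. Here $0\le j\le2r$ is the length of the chain, $a$ is its last label, and the score $S$ is a sum of $\lfloor j/2\rfloor$ values of $w$. A chain state is *winning* if $j=2r$ and $S\ge\gamma r/2$. There are at most $(r+1)^{J^2}$ possible scores, so a chain state can be written with $\lambda=O(\log(2t))$ bits.

Let $L=\lambda+2\ell$, and let $\pi$ be a permutation of $\{0,1\}^L$. A *fresh tag* for a chain state $z$ is $\pi(z,p,0^\ell)$, where the pad $p\in\{0,1\}^\ell$ is uniformly random. A string of this form is *valid* and represents $z$. A separate symbol $\varnothing$ represents the initial chain state $(0,1,0)$.

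Let $s$ be a secret consisting of $B$ blocks of bits. Let $g_s$ be a $[0,1]$-valued function, specified later. The process $\mathcal E_{\pi,s}$ measures its input in the computational basis. It outputs a classical string, a flag bit and a $d$-dimensional system, according to the following rules.

- **Step$(u)$.** If $u$ represents $(j,a,S)$ with $j<2r$, draw a uniform label $b$. Output $\alpha_b$ and a fresh tag for $(j+1,b,S')$. Here $S'=S+w(a,b)$ if $j$ is odd, and $S'=S$ otherwise.
- **Open$(u,i)$.** If $u$ represents a winning state, output block $i$ of $s$.
- **Probe$(v)$.** Set the flag to 1 with probability $g_s(v)$.

Any classical output not specified by these rules is zero, and any unspecified quantum output is $I/d$. For fixed $\pi$ and $s$, this is a CPTP map. The family consists of all the maps $\mathcal E_{\pi,s}$.

Let $O$ be the projector onto flag 1. Then $f_{\mathcal E}(x)=g_s(v)$ if $x=\mathrm{Probe}(v)$, and $f_{\mathcal E}(x)=0$ otherwise. In particular, $s$ determines the target.

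### 3. The quantum learner

The learner keeps a current tag $u$, initially $\varnothing$. An *attempt* uses two experiments. The learner runs Step$(u)$, stores the emitted system, and receives a tag $u'$. It then runs Step$(u')$, receives $u''$, and measures $\{\Phi,I-\Phi\}$ on its memory and the new system. On outcome $\Phi$, it replaces $u$ by $u''$. Otherwise it keeps $u$. After $r$ successful attempts, it opens all $B$ blocks.

For every $\pi$ and $s$, the labels and measurement outcomes of different attempts are independent. By Lemma 3, the final score is a sum of $r$ independent variables in $[-1,1]$ with mean $\gamma$. By Hoeffding's inequality, the chain fails to win with probability at most $e^{-\gamma^2r/8}<1/20$.

The expected number of attempts is $d^2r$. Stopping after $20d^2r$ attempts adds failure probability at most $1/20$. The learner therefore finds $s$ with probability at least $9/10$, using at most

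$$40d^2r+B\tag{10}$$

experiments.

### 4. Learners with memory dimension $D$

Fix a learner with memory dimension $D$ that makes $T\le2^t$ experiments. We compare $\mathcal E_{\pi,s}$ with an *ideal process*, which has a memory of its own and differs in three ways.

- Its tags are independent uniform strings.
- It keeps a table of issued tags and their chain states, and treats all other strings as invalid. If a tag occurs twice, the first entry is used.
- It rejects every Open request.

The *transcript* $\omega$ consists of all measured inputs, classical outputs and instrument outcomes.

**Lemma 4.** *For every $s$, the table of the ideal process acquires a winning state with probability at most $Te^{-\gamma^2r/16}\le1/400$.*

*Proof.* We may suppose that every experiment $i$ emits $\alpha_{a_i}$ for an independent uniform label $a_i$. When the rules call for $I/d$, the label is never used.

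The transcript determines which requests are accepted, and the parent and length of every table entry. Given the earlier transcript and the current input, the distribution of the classical output does not depend on the labels. Hence, for each fixed $\omega$, there are completely positive maps $\Lambda_i$ from $Q\otimes\mathbb C^d$ to $Q$ such that

$$\Pr[\omega\mid a_1,\dots,a_T]=\operatorname{tr}\Lambda_T\big(\cdots\Lambda_2(\Lambda_1(\tau_0\otimes\alpha_{a_1})\otimes\alpha_{a_2})\cdots\otimes\alpha_{a_T}\big),$$

where $\tau_0$ is the initial memory state. The workspace is internal to each $\Lambda_i$. The right side extends to a positive linear functional $\varphi_\omega$ on operators on $(\mathbb C^d)^{\otimes T}$, with $\Pr[\omega]=\varphi_\omega((I/d)^{\otimes T})$.

Fix $\omega$ and an entry of length $2r$ in its table. The chain leading to this entry was created in experiments $i_1<i_2<\dots<i_{2r}$. Its score is

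$$S=\sum_{j=1}^r w(a_{i_{2j-1}},a_{i_{2j}}).$$

Put $\theta=\gamma/4$ and $F=\mathbb E_{a,b}[e^{\theta w(a,b)}\alpha_a\otimes\alpha_b]$. Since $e^{\theta w}\le1+\theta^2+\theta w$,

$$0\preceq F\preceq(1+\theta^2)\,I/d^2+\theta H.\tag{11}$$

The expectation $\mathbb E[e^{\theta S}\mathbf 1_\omega]$ is the value of $\varphi_\omega$ on a tensor product. This product has $F$ on each pair of positions $(i_{2j-1},i_{2j})$, and $I/d$ at every other position.

Consider one pair $(i,i')$, and replace its factor by a variable operator $X$. Every other factor is positive semidefinite and lies entirely before $i$, between $i$ and $i'$, or after $i'$. The factors before $i$ produce an operator $\tau\succeq0$ on $Q$. The maps after $\Lambda_i$, together with the remaining factors, define a positive functional on $Q$ and system $i'$. The value of $\varphi_\omega$ therefore has the form

$$\operatorname{tr}\big[G\,(\Gamma\otimes\mathrm{id})(X)\big],\qquad \Gamma=\Lambda_i(\tau\otimes\cdot\,),\quad G\succeq0.$$

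By Lemma 3, this is nonpositive at $X=H$. By (11), replacing $F$ with $(1+\theta^2)I/d^2$ cannot decrease the value.

Making this replacement for each of the $r$ pairs in turn gives

$$\mathbb E[e^{\theta S}\mathbf 1_\omega]\le(1+\theta^2)^r\Pr[\omega].$$

By Markov's inequality,

$$\Pr[S\ge\gamma r/2\mid\omega]\le e^{\theta^2r-\theta\gamma r/2}=e^{-\gamma^2r/16}.$$

Take a union bound over the at most $T$ entries, and average over $\omega$. ∎

**Lemma 5.** *Fix $s$ and choose $\pi$ uniformly. The transcripts for $\mathcal E_{\pi,s}$ and for the ideal process are within total variation distance $1/50$.*

*Proof.* Introduce an intermediate process, which is ideal except that it answers Open according to its table. The intermediate and ideal processes agree until a winning state enters the table. By Lemma 4, their distance is at most $1/400$.

The real and intermediate processes both take a classical input and produce a classical output and a label. The learner, together with the preparation of $\alpha_a$ from the label, is a randomized strategy interacting with this classical system. We may therefore couple the two processes one experiment at a time, revealing $\pi$ only as needed.

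Suppose that the coupling has succeeded so far. Then $\pi$ is uniform subject to fewer than $T$ constraints. Each constraint either fixes an issued tag or declares a string invalid. The next experiment can break the coupling in three ways.

1. A submitted string that was never issued is valid. This has probability at most $2^{L-\ell}/(2^L-T)\le2^{1-\ell}$.
2. The new pad repeats an earlier pad. This has probability at most $T2^{-\ell}$.
3. The new tags disagree. For a new pad, the real tag is uniform on the unconstrained strings. It can be coupled to a uniform string except with probability $T2^{-L}$.

The total over all experiments is at most $4T^22^{-\ell}\le1/64$. Finally, $1/64+1/400<1/50$. ∎

### 5. Completing the proofs

*Proof of Theorem 2.* Take a single block $s\in\{0,1\}^{t+3}$, and let $g_s(v)=\mathbf 1[v=s]$. The input and output lengths are $O(t)$, and (10) gives part 2.

A hypothesis with worst-case error below $1/2$ identifies $s$. Choose $s$ uniformly. Until $s$ is probed, the ideal process behaves like one in which every probe returns zero. So with $T\le2^t$ experiments, the learner probes or guesses $s$ with probability at most $(T+1)2^{-t-3}\le1/4$. By Lemma 5, its success probability on the real family, averaged over $\pi$ and $s$, is at most $1/4+1/50<2/3$. ∎

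*Proof of Theorem 4.* Use a noiseless qubit, $D=1$ and $t=\lceil\log_2(mN/\epsilon)\rceil$. Let $s$ have $B=\lfloor N/2\rfloor$ blocks of $m-2$ bits, for a total of $K=B(m-2)$ bits. For $C$ large enough, a tag fits in $m-2$ bits and (10) is at most $N$. This gives part 1. Set

$$g_s(v)=\tfrac12+(-1)^{s_v}\kappa,\qquad \kappa=4\sqrt\epsilon,\qquad v\in[K],$$

and let $\mathcal D$ be uniform on these $K$ probes.

Suppose that a learner satisfies part 2 with $T$ experiments. If $T>2^t$, we are done. Otherwise, round its hypothesis to an estimate $\hat s$. Each wrong bit contributes at least $\kappa^2/K$ to the average squared error. By Lemma 5, for uniform $s$ in the ideal process, $\hat s$ has at most $K/16$ wrong bits with probability at least $0.6$.

An estimate independent of $s$ does this with probability at most $e^{-K/3}$, by Hoeffding's inequality. Data processing applied to this event gives

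$$I(s:\hat s)\ge K/5-\ln2.$$

The ideal process depends on $s$ only through the probes. Given the past, each probe answer has relative entropy at most $4\kappa^2=64\epsilon$ from a fair bit. The chain rule gives $I(s:\hat s)\le64\epsilon T$. Hence $T=\Omega(K/\epsilon)=\Omega(mN/\epsilon)$. ∎

## Appendix D: Proof of Theorem 3

For part 1, use the first, second or third bound in (2), according as $k$, $n$ or $m$ is largest.

For part 2, two of the three sizes are at least $\mu$. We may pad a process by discarding extra inputs and appending blank outputs. If $n,m\ge\mu$, apply Theorem 2 with a noiseless qubit, $D=1$ and $t=\lfloor\mu/c\rfloor$.

In the other two cases, put $q=\lfloor\mu/2\rfloor$ and $d=2^q$. Let $P$ range over the nonidentity Pauli operators on $q$ qubits. The unknown operator $G$ is either $0$ or one of the operators $\pm P$.

- If $m,k\ge\mu$, the process outputs $(I+G)/d$. We predict the expectation of every $P$.
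- If $n,k\ge\mu$, the process measures $\{(I\pm G)/2\}$ and outputs the sign $z$ as one qubit. We predict the mean of $z$ on every input $(I+P)/d$.

In both cases the target is $f(P)=\operatorname{tr}(GP)/d$.

*Quantum learner.* In the second case, inputting half of a maximally entangled state leaves the other half in $(I+zG^{\mathsf T})/d$, with $z$ known. In the first case, use the output and set $z=1$. A Bell measurement on two such states, with signs $z$ and $z'$, gives the eigenvalue $e_P$ of every $P\otimes P$.

The sign $zz'e_P$ equals $1$ if $G=\pm P$, and is uniform otherwise. After $2q+4$ repetitions, a wrong $P$ survives with probability at most $4^q2^{-2q-4}=1/16$. If no $P$ survives, then $G=0$. Otherwise one more experiment determines the sign of $G$. The learner stores at most $2q\le k$ qubits, including its workspace.

*Learners without quantum memory.* Fix an outcome of one experiment. In the first case, its probability is $\operatorname{tr}[X(I+G)]$ for some $X\succeq0$. In the second, it is $\sum_z\operatorname{tr}[X_z(I+zG)]$ for some $X_\pm\succeq0$. In both cases, its likelihood ratio to $G=0$ is $1+\operatorname{tr}(YG)$ for a Hermitian $Y$ with $\|Y\|_1\le1$.

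Fix a record of $T$ outcomes that has positive probability under $G=0$, and write $y_i=\operatorname{tr}(Y_iP)$. Averaging its likelihood ratio over $G=\pm P$ gives

$$\tfrac12\prod_i(1+y_i)+\tfrac12\prod_i(1-y_i)\ \ge\ \prod_i\sqrt{1-y_i^2}\ \ge\ 1-\sum_iy_i^2.$$

Pauli orthogonality gives $\mathbb E_P\,y_i^2\le d/(d^2-1)\le2/d$. The records for $G=0$ and for a uniform nonzero $G$ are therefore within total variation distance $2T/d$. A successful learner makes this distance at least $1/3$. Hence $T\ge d/6=2^{\Omega(\mu)}$. ∎
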